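# Quadratic Systems Need Not Be Random to Be Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a vector, or of a matrix factor $X$, from quadratic equations $y_i=\operatorname{tr}(X^*A_iX)$. The equations are fixed and deterministic, and only the solution is Gaussian. For any balanced system with polylogarithmic redundancy, we show that one computable spectral gap decides whether stable recovery is possible. If the gap is at least inverse polylogarithmic, a spectral start followed by a truncated descent finds the solution in polynomial time, exactly in the absence of noise and stably in its presence. If the gap is small, no method is stable. In this class, therefore, every system that is stably solvable for half of all signals is efficiently solvable for almost all of them. For phase retrieval, the algorithm reaches any inverse polynomial accuracy with polylogarithmically many matrix-vector products. Applications include an explicit family of diffraction patterns, sampling from any 2-design with $n\operatorname{polylog}n$ measurements, and matrix completion on any expander of degree $r\operatorname{polylog}n$.

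## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $A_1,\dots,A_m$ be known Hermitian $n\times n$ matrices over $\mathbb F$, called the *design*. We wish to find $X\in\mathbb F^{n\times r}$ from

$$y=Q(X)+\sigma g,\qquad Q(X)_i=\operatorname{tr}(X^*A_iX),\qquad g\sim\mathcal N(0,I_m).\tag{1}$$

Errors are measured by $\operatorname{dist}(U,X)=\min_R\|U-XR\|_F$, where $R$ is unitary over $\mathbb F$. Phase retrieval is the case $r=1$, $A_i\propto a_ia_i^*$. Positive semidefinite matrix sensing and completion are also instances of (1).

For linear equations, good conditioning alone guarantees that conjugate gradients is fast. Is there a comparable principle for quadratic equations?

### 1.1 Random equations and random solutions

Chen and Candès [1], following PhaseLift [2] and Wirtinger flow [3], solved $O(n)$ Gaussian phase retrieval equations at nearly the cost of a least-squares problem. Related theories cover full-rank random matrices [4], random diffraction masks [5], and random samples from 4-designs [6]. These proofs use the randomness of the particular ensemble. They do not provide a test that can be applied to a given instrument. Nor can weak assumptions on the design suffice for every signal: for some 2-designs, some signals need order $n^2$ samples [7].

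We instead fix the equations and ask for recovery of most signals, as Tropp [8] and Candès and Plan [9] did for sparse linear models. The difficulty is that the $m$ measurements now depend on far fewer than $m$ random variables. There is no independence across equations on which to base sample splitting, a leave-one-out argument, or a union bound over a net.

### 1.2 This paper: regular designs and their gap

View $\mathcal H=\mathbb F^{n\times r}$ as a real Euclidean space with $\langle U,W\rangle=\operatorname{Re}\operatorname{tr}(U^*W)$. Put $\nu=n\dim_{\mathbb R}\mathbb F$ and $N=\dim\mathcal H=\nu r$. **Throughout, $X$ is a standard Gaussian element of $\mathcal H$, independent of $g$.**

Matrices of size $n\times n$ act on $\mathcal H$ by left multiplication. For real-linear operators on $\mathcal H$, we write $Z^\top$ for the adjoint, $\operatorname{Tr}$ for the trace, $\langle Z,Z'\rangle=\operatorname{Tr}(Z^\top Z')$, and $\|Z\|_{HS}^2=\langle Z,Z\rangle$. Let $\mathcal G$ be the space of right multiplications $U\mapsto U\Gamma$ with $\Gamma\in\mathbb F^{r\times r}$. These commute with every design. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants.

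**Definition 1.** Let $0<\varepsilon\le1/10$ and $S=\sum_iA_i^2$. The design is *$\varepsilon$-regular* if

$$\|S-I\|\le\varepsilon,\qquad\Big\|\sum_{i,j}\langle A_i,A_j\rangle A_iA_j\Big\|\le\varepsilon^2,\qquad\sum_i\langle A_i,Z\rangle^2\le3\|Z\|_{HS}^2\quad\text{for all }Z.\tag{2}$$

The first condition says that the design is balanced: it measures all directions equally. The other two express redundancy. If $S=I$ and the $A_i$ are orthogonal with equal norms, then (2) holds with $\varepsilon^2=N/m$. Thus $\varepsilon^{-2}$ is an effective number of equations per unknown.

**Definition 2.** The *gap* $\gamma_*$ of the design is the largest $\gamma\in[0,1]$ such that

$$\begin{aligned}
\mathcal E_-(Z)&:=\tfrac12\sum_i\|A_iZ-ZA_i\|_{HS}^2\ge\gamma\|Z\|_{HS}^2&&\text{for all }Z\perp\mathcal G,\\
\mathcal E_+(Z)&:=\tfrac12\sum_i\|A_iZ+ZA_i\|_{HS}^2+\sum_i\langle A_i,Z\rangle^2\ge\gamma\|Z\|_{HS}^2&&\text{for all }Z=Z^\top.
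\end{aligned}\tag{3}$$

Both definitions can be checked by eigenvalue computations of polynomial size. The gap is a variant of the spectral gap of a quantum expander [10, 11].

### 1.3 Some concrete designs

The theory gives exact and stable recovery, with probability $1-O(n^{-10})$, in the following cases. The hypotheses are verified in Section 6.

**(a) Deterministic diffraction patterns.** Let $n$ be a large prime, and observe the Fourier intensities of $x(t)e^{-2\pi\mathrm{i}st^2/n}$ for $0\le s<L$. Then $L=O(\log^{12}n)$ patterns suffice, and the algorithm uses polylogarithmically many FFTs. All standard basis vectors give the same data here, so a guarantee for every signal is impossible.

**(b) Any 2-design.** Sample the $a_i$ independently from a distribution on the sphere for which $\mathbb E(aa^*)^{\otimes2}$ is the same as for the uniform distribution. Then $O(n\log^{13}n)$ samples suffice. Much weaker moment conditions are enough.

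**(c) Completion on any expander.** Observe the entries of $XX^\top$, with $X\in\mathbb R^{n\times r}$, on the edges of a regular graph whose two-sided spectral gap is bounded below. Degree $O(r\log^{12}n)$ suffices.

### 1.4 Main results

Fix any $\ell\ge\log(m+N)$. The iterates $X_t$ below are those of Algorithm 1 in Section 2.

**Theorem 1 (Exact recovery and stability).** *Suppose that the design is $\varepsilon$-regular, that $0<\gamma\le\gamma_*$, and that*

$$0\le\sigma\le\varepsilon\le c(\gamma/\ell)^6.\tag{4}$$

*With probability at least $1-Ce^{-\ell}$,*

$$\operatorname{dist}(X_t,X)\le\Big[(1-\gamma/128)^t+C\sigma/\gamma\Big]\|X\|_F\qquad\text{for all }t\ge0.\tag{5}$$

*The initialization and each iteration take polynomial time.*

For balanced orthogonal equations of equal norm, (4) asks for $m\ge CN(\ell/\gamma)^{12}$. For constant $\gamma$, the error $\sigma\sqrt N$ in (5) has the same order as that of least squares in a well-conditioned linear system with the same normalization.

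For phase retrieval, the hypotheses are more concrete and the iterations are cheap. Given unit vectors $a_1,\dots,a_m\in\mathbb F^n$, define

$$\lambda=\max\Big\{\frac nm\sum_i|a_i^*Za_i|^2:\ Z\in\mathbb F^{n\times n},\ \operatorname{tr}Z=0,\ \|Z\|_F=1\Big\}.$$

When $\mathbb F=\mathbb C$, include in this maximum the numbers $\frac nm\sum_i|a_i^{\mathsf T}Za_i|^2$ for all $\|Z\|_F=1$. These detect ambiguities that involve complex conjugation. For a real tight frame, $\lambda$ is the second eigenvalue of the random walk with transition probabilities $\frac nm\langle a_i,a_j\rangle^2$.

**Theorem 2 (Phase retrieval in nearly linear time).** *Let $r=1$ and $A_i=\sqrt{n/m}\,a_ia_i^*$. Assume (4) and*

$$\Big\|\frac nm\sum_ia_ia_i^*-I\Big\|\le\varepsilon,\qquad\max_i\frac nm\sum_j|a_i^*a_j|^3\le\varepsilon^2,\qquad\lambda\le1-2\gamma.\tag{6}$$

*Then the truncated version of Algorithm 1 satisfies (5) with probability at least $1-Ce^{-\ell}$. It reaches relative error $\delta+C\sigma/\gamma$ using $O(\gamma^{-1}(\ell+\log(1/\delta)))$ multiplications by $[a_1,\dots,a_m]$ and its adjoint, with $O(m)$ further operations per multiplication.*

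The middle quantity in (6) is at most $n/m+2\max_{i\ne j}|a_i^*a_j|$, so inverse polylogarithmic coherence is enough. Any vectors in general position can be turned into a unit-norm tight frame by rescaling them and changing variables [12]. The first condition in (6) thus specifies the coordinates in which the signal is assumed white.

The gap is needed regardless of computational cost. Define the stability constant at $X$ by

$$\kappa(X)=\inf_{U:\ \operatorname{dist}(U,X)>0}\frac{\|Q(U)-Q(X)\|}{\operatorname{dist}(U,X)}.$$

**Theorem 3 (Necessity of the gap).** *For every $\varepsilon$-regular design with $\varepsilon\le c$, we have $\kappa(X)\le C\gamma_*^{1/4}$ with probability at least $0.9$.*

Theorems 1 and 3 together answer the opening question for regular designs.

**Corollary 4 (Stability implies efficiency).** *Let $0<\kappa\le1$. Suppose that an $\varepsilon$-regular design has $\kappa(X)\ge\kappa$ with probability at least $1/2$, and that $\sigma\le\varepsilon\le c(\kappa^4/\ell)^6$. Then the conclusions of Theorem 1 hold with $\gamma=c'\kappa^4$, where $c'>0$ is absolute.*

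Several earlier results are close to special cases of these.

- Kimmel and Liu [13] recover most signals from 2-design measurements, but only up to a constant additive error.
- Dudeja and Bakhshizadeh [14] use a Gaussian signal to analyze a fixed number of linearized message-passing steps for subsampled Hadamard matrices.
- Bhojanapalli and Jain [15] complete all strongly incoherent matrices on a fixed graph. They need a normalized second eigenvalue of order $1/r$, and hence degree of order $r^2$.
- Expansion has been used to construct special measurements [16] and to describe the stability of Gabor phase retrieval [17].

We know of no earlier criterion for efficient exact recovery that covers general deterministic quadratic systems and has a converse.

## 2 Algorithm: spectral start and truncated descent

For $U\in\mathcal H$, define $J_U:\mathcal H\to\mathbb R^m$ by $(J_UW)_i=\langle U,A_iW\rangle$. Then

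$$Q(V+H)=Q(V)+2J_VH+Q(H),\qquad Q(H)-Q(H')=J_{H+H'}(H-H').\tag{7}$$

### 2.1 Descent stage

Around a starting point $V$, the system is linear apart from the remainder $Q(H)$. We limit the influence of this remainder, following the principle of truncation in [1]. Set $\tau=\gamma/64$ and $\mathcal T=\{H:V^*H\text{ is Hermitian}\}$. There are two versions.

- **General:** $\widetilde Q=Q$ and $\mathcal C=\{H\in\mathcal T:\|J_H\|\le\tau\}$. Projection onto $\mathcal C$ is a semidefinite program.
- **Truncated, for phase retrieval:** $\widetilde Q(h)_i=\sqrt{n/m}\,\min(|a_i^*h|^2,\tau^2)$ and $\mathcal C=\mathcal T$.

### 2.2 Spectral initialization

We use a centered form of the usual spectral method [18].

> **Algorithm 1.**
>
> **Input:** the design, the data $y$, and $\gamma$.
>
> **Initialize:** form $T=\frac12\sum_i(y_i-\operatorname{Tr}A_i)A_i$. Let the columns of $V$ be its top $r$ eigenvectors, scaled so that $V^*V=\nu I$. Set $H_0=0$.
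>
> **Loop:**
> $$H_{t+1}=P_{\mathcal C}\Big(H_t-\tfrac1{32}J_V^\top\big[Q(V)+2J_VH_t+\widetilde Q(H_t)-y\big]\Big).$$
>
> **Output:** $X_t=V+H_t$.

A Euclidean bound on the initial error $H$ is not enough. We need $\|J_H\|$ to be small, and for phase retrieval we need every $|a_i^*H|$ to be small. For independent equations, bounds of this kind come from leave-one-out arguments [19]. Here they will come from a tensor norm that retains only flattenings of odd size.

## 3 Polynomials in Gaussian variables

### 3.1 Odd flattenings

Call the indices of a tensor its *legs*. A *flattening* divides the legs into outputs and inputs and regards the tensor as a matrix. We will repeatedly use the following fact.

**(F)** Contract some legs of $F$ with some legs of $G$, and flatten the result. Its operator norm is at most the product of the norms of the induced flattenings of $F$ and $G$. In these, the contracted legs are all inputs of one tensor and all outputs of the other, and either direction may be chosen.

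Indeed, the flattened result is a product of the form $(F\otimes I)(I\otimes G)$, or the same with the roles exchanged.

Our legs index either $\mathcal H$ or the noise space $\mathbb R^m$. For a tensor with an even number of $\mathcal H$-legs, let $|F|$ be the largest norm of a flattening with an *odd* number of $\mathcal H$-legs on each side. Noise legs may be on either side.

**Lemma 1.** *If $F\circ G$ is a contraction along an odd number of $\mathcal H$-legs, then $|F\circ G|\le|F|\,|G|$.*

*Proof.* In an odd flattening of the result, one tensor contributes an even number of input $\mathcal H$-legs and the other an odd number. Make the contracted legs inputs of the former. Both induced flattenings are then odd, and (F) applies. ∎

Define
$$\Theta_{abst}=\sum_i(A_i)_{ab}(A_i)_{st},\qquad K(Z)=\sum_iA_iZA_i.$$
Every flattening of $\Theta$ that isolates one leg has Gram matrix $\sum_{i,j}\langle A_i,A_j\rangle A_iA_j$. Hence

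$$|\Theta|\le\varepsilon.\tag{8}$$

The even flattening $K$ is not small, since $K(I)=S\approx I$. This is the flattening that carries the signal. By the Cauchy–Schwarz inequality, $\|K\|\le\|S\|\le1+\varepsilon$ as an operator for the Hilbert–Schmidt norm.

### 3.2 Wick polynomials

We recall some standard facts [20]. For a standard Gaussian vector $\omega$, the adjoint of $\partial_s$ in $L^2$ is $\partial_s^*=\omega_s-\partial_s$. The Wick monomials are ${:}\omega_{s_1}\cdots\omega_{s_k}{:}=\partial_{s_1}^*\cdots\partial_{s_k}^*1$.

Thus $\partial_s^*$ appends a factor to a Wick monomial. The operator $\partial_s$ sums over the ways of removing a factor with index $s$. Multiplication by a Wick monomial is the operator

$$\sum_{P\subseteq[k]}\ \prod_{l\in P}\partial_{s_l}^*\prod_{l\notin P}\partial_{s_l}.\tag{9}$$

On polynomials of degree at most $D$, the $j$-th derivative $\nabla^j$ has $L^2$ norm at most $D^{j/2}$.

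The next bound is a form of the iterated noncommutative Khintchine inequality [21, 22].

**Lemma 2.** *Let $F(\omega)$ be a matrix with at most $N$ columns whose entries are homogeneous Wick polynomials of degree $k\ge1$. Suppose that every flattening of its coefficient tensor that separates the row leg from the column leg has norm at most $s$. Then, for every integer $p\ge1$,*
$$\mathbb P\big(\|F(\omega)\|>e(4pk)^{k/2}s\big)\le Ne^{-2p}.$$

*Proof.* By (9), multiplication by $F$ is a sum of $2^k$ operators $(\nabla^j)^*F'\nabla^{k-j}$, where $F'$ is one of the stated flattenings. On vector-valued polynomials of degree at most $(p-1)k$, it therefore has norm at most $b=2^k(pk)^{k/2}s$. The same holds for $F^\top$.

Apply $p$ alternating factors $F,F^\top,\dots$ to each constant basis vector and add the squared norms. This gives $\mathbb E\operatorname{tr}(F^\top F)^p\le Nb^{2p}$. Markov's inequality finishes the proof. ∎

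For quadratic polynomials we need to locate the spectrum without losing any factor.

**Lemma 3.** *Let $x$ be standard Gaussian in $\mathcal H$, and let*
$$B(x)_{ab}=\sum_{s,t}F_{abst}\,{:}x_sx_t{:},$$
*where $F$ is symmetric in $(a,b)$ and in $(s,t)$. Define the self-adjoint operator*
$$L(Z)_{as}=2\sum_{b,t}F_{abst}Z_{bt}.$$
*Suppose that its spectrum lies in $[-u,v]$, with $0\le u,v\le10$. If $0<\delta\le1$ and $|F|\le c\delta^2/\ell$, then the spectrum of $B(x)$ lies in $[-u-\delta,v+\delta]$ with probability at least $1-e^{-\ell}$.*

*Proof.* Set $p=\lceil22\ell/\delta\rceil$, and let $B$ act by multiplication on $\mathcal H$-valued polynomials of degree at most $2p-2$. In (9), the terms $\partial^*\partial^*$ and $\partial\partial$ use odd flattenings, so they have norm $O(p|F|)$.

The other terms preserve Wick degree. The space of degree $k$ is, up to scaling, isometric to $\mathcal H\otimes\operatorname{Sym}^k\mathcal H$. On it, these terms act as $\sum_{l=1}^kL_{0l}$. Here $L_{0l}$ applies $L$ to the vector leg $0$ and the $l$-th Gaussian leg of $\mathcal H^{\otimes(k+1)}$.

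For $l\ne l'$, the product $L_{0l}L_{0l'}$ is a one-leg contraction of two copies of $2F$, flattened with three legs on each side. By Lemma 1 its norm is at most $4|F|^2$. The same bound holds for products of the positive parts $P_l=(L_{0l})_+$, since these are obtained by multiplying by spectral projections. Consequently,
$$\Big(\sum_lP_l\Big)^2\preceq v\sum_lP_l+4k^2|F|^2I.$$
It follows that $\sum_lL_{0l}\preceq(v+2k|F|)I$. The negative parts give $\sum_lL_{0l}\succeq-(u+2k|F|)I$ in the same way.

Put $h=(u+v)/2$ and $z=(v-u)/2$. We have shown that multiplication by $B-zI$ has norm at most $h+Cp|F|\le h+\delta/2$ on these polynomials. Applying it $p$ times to constant basis vectors gives
$$\mathbb E\operatorname{Tr}(B-zI)^{2p}\le N(h+\delta/2)^{2p}.$$
Hence $\mathbb P(\|B-zI\|>h+\delta)\le Ne^{-p\delta/11}\le e^{-\ell}$. ∎

## 4 Exact recovery and stability

In this section, "with high probability" means with probability at least $1-Ce^{-\ell}$. We write $x$ for $X$ when it is regarded as a vector in $\mathbb R^N$.

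### 4.1 Preliminary facts

The Gram matrix $(\langle A_i,A_j\rangle)$ has rank at most $n^2$. By (2), its trace is at least $(1-\varepsilon)N$ and its squared Frobenius norm is at most $\varepsilon^2N$. The Cauchy–Schwarz inequality therefore gives

$$r/n\le4\varepsilon^2.\tag{10}$$

For $U\in\mathcal H$ and $\Gamma\in\mathbb F^{r\times r}$,

$$\|J_{U\Gamma}\|\le\|J_U\|\,\|\Gamma\|,\qquad\|J_U\|\le2\|U\|_F,\qquad\|U\|_{\rm op}\le2\sqrt\nu\,\|J_U\|.\tag{11}$$

The first bound follows from $J_{U\Gamma}W=J_U(W\Gamma^*)$. The second follows from $\|J_U\|_{HS}^2=\langle U,SU\rangle$. For the third, apply this identity to $Uww^*$, where $w\in\mathbb F^r$ is a unit vector, and note that $J_{Uww^*}$ has rank at most $\nu$.

Choose a real orthonormal basis $\{E\}$ of $\mathbb F^{r\times r}$ consisting of Hermitian and skew-Hermitian matrices. The operators $Z_E:U\mapsto UE/\sqrt\nu$ form an orthonormal basis of $\mathcal G$, and $\sum_EZ_EZ_E^\top=(r/n)I$. Set
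$$\Pi=\sum_EZ_Exx^\top Z_E^\top,$$
and let $\Pi_-$ be the same sum over skew-Hermitian $E$. Then

$$\Pi W=XX^*W/\nu,\qquad\langle W,\Pi_-W\rangle=\|\operatorname{skew}(X^*W)\|_F^2/\nu.\tag{12}$$

Let $\mathcal P$ and $\mathcal P_-$ be the orthogonal projections onto the corresponding spans of the $Z_E$.

Finally, for any operators $B_j$, the centered part of $\sum_jB_jxx^\top B_j^\top$ has the form in Lemma 3, with

$$L(Z)=\sum_jB_j\langle B_j,Z\rangle+\sum_jB_jZ^\top B_j,\qquad|F|\le\Big|\sum_jB_j\otimes B_j\Big|.\tag{13}$$

For $\Pi$, this gives $L=\mathcal P+O(r/n)$ and $|F|\le\sqrt{r/n}$, and the mean of $\Pi$ has norm $r/n$. The same bounds hold for $\Pi_-$, with $\mathcal P_-$ in place of $\mathcal P$.

### 4.2 The spectral matrix and the Jacobian

**Proposition 1.** *Under the hypotheses of Theorem 1, with high probability,*

$$-(1+\gamma/4)I\preceq T-\gamma\Pi\preceq(1-\gamma/2)I,\tag{14}$$

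$$\|J_X\|\le3,\qquad J_X^\top J_X+\gamma\Pi_-\succeq(\gamma/2)I.\tag{15}$$

*Proof.* We have

$$T_{ab}=\frac12\sum_{s,t}\Theta_{abst}\,{:}x_sx_t{:}+\frac\sigma2\sum_ig_i(A_i)_{ab}.\tag{16}$$

Lemma 2 gives $\|\sum_ig_iA_i\|\lesssim\sqrt\ell$ with high probability. By (4), the noise term has norm at most $\gamma/16$.

For the centered quadratic part of $T-\gamma\Pi$, equations (8), (10) and (13) give $|F|\lesssim\varepsilon$ and $L=K-\gamma\mathcal P+O(\varepsilon)$. Identify the form $\mathcal E_-$ with its self-adjoint operator. Expanding (3) yields
$$K(Z)=\tfrac12(SZ+ZS)-\mathcal E_-Z.$$
The operator $\mathcal E_-$ vanishes on $\mathcal G$ and has spectrum in $[\gamma,2+2\varepsilon]$ on $\mathcal G^\perp$. So $L$ has spectrum in $[-1-C\varepsilon,1-\gamma+C\varepsilon]$. Lemma 3 with $\delta=\gamma/8$ proves (14).

Next, $J_X^\top J_X=\sum_iA_ixx^\top A_i$. The matrix $J_X^\top J_X+\gamma\Pi_-$ has mean $I+O(\varepsilon)$. Its centered part has $|F|\lesssim\varepsilon$ and, up to an operator of norm $O(\varepsilon)$,
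$$L(Z)=\sum_iA_i\langle A_i,Z\rangle+K(Z^\top)+\gamma\mathcal P_-Z.$$
The operator displayed preserves the symmetric and the antisymmetric matrices. Up to $O(\varepsilon)$, the operator $I+L$ equals $\mathcal E_+$ on the former and $\mathcal E_-+\gamma\mathcal P_-$ on the latter. By (2) and (3), $L$ has spectrum in $[-1+\gamma-C\varepsilon,6]$. Lemma 3 now gives (15). ∎

### 4.3 Power iteration spreads its error evenly

Put
$$M=(I+T)/2,\qquad q=\lceil8\ell/\gamma\rceil,\qquad\eta=q^5\varepsilon.$$
By the choice of $c$ in (4), we may assume that $\eta$ is an arbitrarily small absolute multiple of $\gamma/\ell$. The following is the main estimate.

**Proposition 2.** *Let $E_0=M^qX-X$. With high probability, $\|J_{E_0}\|\lesssim\eta$. With high probability we also have $|\langle u,E_0\rangle|\lesssim\eta$ for all $u$ in any fixed set of at most $2m$ unit vectors of $\mathcal H$.*

*Proof.* **Step 1: a norm on coefficient tensors.** Set $D=2q+1$, $p=\lceil2\ell\rceil$ and $\Lambda=2\sqrt{pD}\lesssim q$.

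Consider formal sums $w=\sum_{j,k}w_{jk}$ with $j$ odd and $j+k\le D$. The tensor $w_{jk}$ has one $\mathcal H$-leg numbered $0$, a further $j$ legs indexed by $\mathcal H$, and $k$ noise legs. We do not require symmetry. Contracting all legs except $0$ with Wick monomials in $x$ and $g$ turns $w$ into an $\mathcal H$-valued polynomial. Define
$$\|w\|_\Lambda=\sum_{j,k}\Lambda^{j+k}|w_{jk}|.$$
The polynomial $X$ is represented by the identity matrix $\iota$, with $\|\iota\|_\Lambda=\Lambda$. In Steps 2 and 3, norms of operators on this space are those induced by $\|\cdot\|_\Lambda$.

**Step 2: multiplication by $T$.** By (9) and (16), multiplication by $T$ is represented by
$$\mathcal N+\mathcal R,\qquad\mathcal Nw_{jk}=\sum_{l=1}^jK_{0l}w_{jk},$$
where $\mathcal R$ collects the terms that change the degree. We discard terms of degree greater than $D$, as none arise in computing $M^qX$. There are three kinds of terms in $\mathcal R$.

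- The $\partial^*\partial^*$ term contracts $\Theta$ with $w_{jk}$ along one leg and raises the degree by two. By Lemma 1 it has norm at most $\Lambda^2\varepsilon$.
- The $\partial\partial$ term is a sum of at most $D^2$ contractions along three legs. It has norm at most $D^2\varepsilon$.
- The noise terms contract $(A_i)_{ab}$ with leg $0$, and either create or remove a noise leg. Given an odd flattening of the result, place the contracted legs of $w_{jk}$ on the side of the new leg $0$. The flattening of $w_{jk}$ is then odd. That of $(A_i)_{ab}$ separates $a$ from $b$, so it has norm $\|S\|^{1/2}$. These terms have total norm at most $(\Lambda+D)\sigma$.

Thus

$$\|\mathcal R\|\lesssim q^2\varepsilon.\tag{17}$$

We also have

$$\|K_{0l}\|\le1+\varepsilon,\qquad\|K_{0l}K_{0l'}\|\le\varepsilon^2\quad(l\ne l').\tag{18}$$

To prove the first bound, fix a flattening $W$ of $w_{jk}$. If legs $0$ and $l$ are on the same side, $K_{0l}$ multiplies $W$ by $K\otimes I$. If they are on opposite sides, it sends $W$ to $\sum_i(A_i\otimes I)W(A_i\otimes I)$. In both cases the norm grows by a factor of at most $\|S\|$.

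For the second bound, $K_{0l}K_{0l'}$ contracts $w_{jk}$ along three legs with a six-leg tensor. That tensor is a one-leg contraction of two copies of $\Theta$. Two applications of Lemma 1 give the bound.

**Step 3: powers.** Let $\mathcal M=(I+\mathcal N+\mathcal R)/2$. Multiplying the one-step bounds would give a factor exponential in $q$. However, (18) says that different legs hardly interact. We therefore compare $\mathcal M^t$, for $t\le q$, with
$$\mathcal U_t=2^{-t}I+\sum_lf_t(K_{0l}),\qquad f_t(z)=\Big(\frac{1+z}2\Big)^t-2^{-t}.$$
The polynomial $f_t$ has no constant term, and its coefficients are nonnegative with sum at most one. Since $(1+\varepsilon)^q\le2$, (18) gives
$$\|\mathcal U_t\|\le1+2D,\qquad\|K_{0l}f_t(K_{0l'})\|\le2\varepsilon^2\quad(l\ne l').$$

The recursion $f_{t+1}(z)=\frac{1+z}2f_t(z)+2^{-t-1}z$ shows that
$$\mathcal D_t:=\mathcal M\mathcal U_t-\mathcal U_{t+1}=\frac12\mathcal R\mathcal U_t+\frac12\sum_{l\ne l'}K_{0l}f_t(K_{0l'}).$$
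Hence $\|\mathcal D_t\|\lesssim q^3\varepsilon$. Since $\mathcal U_0=I$, telescoping gives

$$\mathcal M^t=\mathcal U_t+\sum_{s<t}\mathcal M^{t-1-s}\mathcal D_s.\tag{19}$$

As $q^4\varepsilon$ is small, induction in (19) yields $\|\mathcal M^t\|\le2(1+2D)$ for all $t\le q$.

The tensor $\iota$ has only one Gaussian leg, so $\mathcal U_t\iota=((I+K)/2)^t\iota$. Because $K\iota=S$, this differs from $\iota$ by at most $2t\varepsilon\Lambda$ in the norm $\|\cdot\|_\Lambda$. By (17),
$$\|\mathcal D_t\iota\|_\Lambda=\tfrac12\|\mathcal R\mathcal U_t\iota\|_\Lambda\lesssim q^3\varepsilon.$$
Substituting in (19), we conclude that $w=\mathcal M^q\iota-\iota$, which represents $E_0$, satisfies
$$\|w\|_\Lambda\lesssim q^5\varepsilon=\eta.$$

**Step 4: from coefficients to values.** The coefficient tensor of $J_{w_{jk}}$ is the contraction of $(A_i)_{ab}$ with leg $0$ of $w_{jk}$. Its row leg is $i$ and its column leg is $a$.

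However the Gaussian legs are divided, we can orient the contracted leg so that the flattening of $w_{jk}$ is odd. The two possible flattenings of $(A_i)_{ab}$ have norms at most $\sqrt3$ and $\sqrt{1+\varepsilon}$, by (2). Fact (F) and Lemma 2 give
$$\|J_{w_{jk}}\|\le\sqrt3\,e\,\Lambda^{j+k}|w_{jk}|$$
except with probability $Ne^{-4\ell}$.

The same argument, with $u$ in place of $(A_i)_{ab}$, bounds $|\langle u,w_{jk}\rangle|$. There are at most $(D+1)^2\lesssim N$ pairs $(j,k)$, by (4) and (10). A union bound and summation over $(j,k)$ complete the proof. ∎

### 4.4 Proof of Theorem 1

Work on the events of Propositions 1 and 2. Standard bounds on Gaussian singular values, together with (10), also give $X^*X=\nu(I+O(\eta))$ with high probability.

**The initial error.** By (12), $\Pi$ is given by a positive semidefinite $n\times n$ matrix of rank $r$. So (14) shows that all but the top $r$ eigenvalues of $M$ have modulus at most $1-\gamma/4$. The component of $M^qX$ outside the column space of $V$ therefore has Frobenius norm at most $e^{-2\ell}\|X\|_F\le\eta$. By Proposition 2 and (11), there is an $r\times r$ matrix $\Gamma$ such that

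$$V\Gamma=X+E,\qquad\|J_E\|\lesssim\eta,\qquad\|E\|_{\rm op}\lesssim\eta\sqrt\nu.\tag{20}$$

It follows that $\Gamma^*\Gamma=I+O(\eta)$, that $V^*X/\nu=\Gamma+O(\eta)$, and that $\|J_V\|\le4$.

Choose a unitary $R$ for which $V^*XR$ is positive semidefinite. Then $\Gamma R=I+O(\eta)$. The target increment

$$H_*:=XR-V=V(\Gamma R-I)-ER\tag{21}$$

lies in $\mathcal T$. It satisfies $\|J_{H_*}\|\lesssim\eta$ and $\|H_*\|_{\rm op}\lesssim\eta\sqrt\nu$. In particular, $H_*\in\mathcal C$.

**Conditioning.** For $H\in\mathcal T$, we have $\operatorname{skew}((XR)^*H)=\operatorname{skew}(H_*^*H)$. Apply (15) to $HR^*$ and use (12) to get
$$\|J_{XR}H\|^2\ge\gamma(1/2-C\eta^2)\|H\|_F^2.$$
Since $J_V=J_{XR}-J_{H_*}$,

$$\tfrac12\sqrt\gamma\,\|H\|_F\le\|J_VH\|\le4\|H\|_F\qquad(H\in\mathcal T).\tag{22}$$

**Contraction.** By (7), $\widetilde Q$ is $4\tau$-Lipschitz on $\mathcal C$, and

$$y=Q(V)+2J_VH_*+\widetilde Q(H_*)+\sigma g.\tag{23}$$

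By (22), the operator $I-\frac1{16}P_{\mathcal T}J_V^\top J_V$ has norm at most $1-\gamma/64$ on $\mathcal T$. The projection $P_{\mathcal C}=P_{\mathcal C}P_{\mathcal T}$ is nonexpansive and fixes $H_*$. Hence
$$\|H_{t+1}-H_*\|_F\le\Big(1-\frac\gamma{64}+\frac\tau2\Big)\|H_t-H_*\|_F+\frac\sigma{32}\|J_V^\top g\|_F.$$
The contraction factor is $1-\gamma/128$.

Finally, $g$ is independent of $X$, and $\ell\le N$ by (4) and (10). Gaussian concentration gives, with high probability,
$$\|J_V^\top g\|_F\le\|J_X^\top g\|_F+\Big\|\sum_ig_iA_i\Big\|\,\|H_*\|_F\lesssim\sqrt N+\sqrt\ell\,\eta\sqrt N\lesssim\|X\|_F.$$
Since $\|H_0-H_*\|_F\le\|X\|_F$, iterating the contraction proves (5). Errors in computing the projections enter the same recursion additively, so polynomial-time approximate projections suffice. ∎

### 4.5 Proof of Theorem 2

We first check that the design is $2\varepsilon$-regular with gap at least $\gamma$. Write $P_i=a_ia_i^*$ and $G_{ij}=a_i^*a_j$.

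The first condition in (2) is assumed. For the second,
$$\sum_{i,j}\langle A_i,A_j\rangle A_iA_j=(\dim_{\mathbb R}\mathbb F)\Big(\frac nm\Big)^2\sum_{i,j}|G_{ij}|^2G_{ij}\,a_ia_j^*.$$
Bounding the matrix $(|G_{ij}|^2G_{ij})$ by its absolute row sums shows that this has norm at most $2(1+\varepsilon)\varepsilon^2$. For the third,
$$\sum_i\langle A_i,Z\rangle^2\le\frac{2n}m\sum_i\|P_iZP_i\|_{HS}^2=2\langle Z,KZ\rangle\le3\|Z\|_{HS}^2.$$

Here $K\succeq0$, so $\mathcal E_+\succeq(1-\varepsilon)I$. In the complex case, $K$ preserves the orthogonal decomposition into linear and conjugate-linear operators, and the two parts of the definition of $\lambda$ bound it on these. In both cases $\langle Z,KZ\rangle\le\lambda\|Z\|_{HS}^2$ on $\mathcal G^\perp$. Thus $\gamma_*\ge1-\varepsilon-\lambda\ge\gamma$.

Now apply Proposition 2 to the vectors $a_i$, and also to $\mathrm{i}a_i$ in the complex case. The error in (20) satisfies $\max_i|a_i^*E|\lesssim\eta$. With high probability, $\max_i|a_i^*X|\lesssim\sqrt\ell$ as well. Equations (20) and (21) give
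$$\max_i|a_i^*H_*|\lesssim\eta\sqrt\ell,$$
which is at most $\tau$ when $c$ is small. Hence $\widetilde Q(H_*)=Q(H_*)$, and (23) holds for the truncated version.

The map $z\mapsto\min(|z|^2,\tau^2)$ is $2\tau$-Lipschitz. By (6), $\widetilde Q$ is therefore $4\tau$-Lipschitz everywhere, and the contraction argument applies unchanged.

Each iteration costs $O(1)$ matrix-vector products. It remains to bound the cost of initialization. By (20), the top eigenvalue of $M$ is at least $2^{-1/q}\ge1-\gamma/8$, while all other eigenvalues have modulus at most $1-\gamma/4$. With high probability, $O(\ell/\gamma)$ power iterations from a random start compute $V$, up to a phase, with error at most $e^{-2\ell}$. This error can be absorbed into $E$ in (20). ∎

## 5 Necessity of the gap

We prove Theorem 3. Each probabilistic estimate below is taken to hold with probability at least $0.99$, by adjusting constants. We use Markov's inequality and the standard bound $\mathbb P(\|Zx\|^2\le t\|Z\|_{HS}^2)\le\sqrt{et}$. By (10), $N$ is large and $r/n$ is small.

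Some $Z$ with $\|Z\|_{HS}=1$ is admissible in one line of (3) and gives a value of at most $3\gamma_*$. This includes the case $\gamma_*=1$, because $\mathcal E_-\preceq3I$. The form $\mathcal E_-$ is invariant under transposition, so a witness for it can be taken symmetric or antisymmetric.

If $r\ge2$, a witness for $\mathcal E_-$ can be taken antisymmetric. To see this, write it as an $r\times r$ array of real-linear operators on $\mathbb F^n$. The form is additive over the blocks. So the symmetric or antisymmetric part $Z_0$ of some block has Rayleigh quotient at most $3\gamma_*$ and is orthogonal to the scalars. Tensor $Z_0$ with a nonzero real $r\times r$ matrix of the opposite symmetry type. Two cases remain.

**Case 1: a witness for $\mathcal E_+$, or an antisymmetric witness for $\mathcal E_-$.** The second-moment formula for Gaussian quadratic forms gives
$$\mathbb E\|J_XZx\|^2=\mathcal E_\pm(Z)\le3\gamma_*.$$
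Moreover, $Z$ is orthogonal to every antisymmetric $Z_E$, so
$$\mathbb E\langle Zx,\Pi_-Zx\rangle\le2\sum_E\|Z_E^\top Z\|_{HS}^2=2r/n.$$

Let $H$ be the component of $Zx$ orthogonal to $\{X\Omega:\Omega^*=-\Omega\}$. This space lies in the kernel of $J_X$. When $X^*X\succeq\nu I/2$, (12) shows that the removed component has squared norm at most $2\langle Zx,\Pi_-Zx\rangle$. Therefore $\|H\|_F\gtrsim1$ and $\|J_XH\|\lesssim\sqrt{\gamma_*}$.

For small $t>0$, we have $\operatorname{dist}(X+tH,X)=t\|H\|_F$. Letting $t\to0$ gives $\kappa(X)\lesssim\sqrt{\gamma_*}$.

**Case 2: $r=1$ and a symmetric witness for $\mathcal E_-$.** We use Cheeger rounding, as is done for quantum expanders in [10]. Let $e_a$ be an orthonormal eigenbasis of $Z$, with eigenvalues $z_a$, and put $w_{ab}=\sum_i\langle e_a,A_ie_b\rangle^2$. This weighted graph has degrees in $[1-\varepsilon,1+\varepsilon]$, and
$$\sum_az_a=0,\qquad\sum_az_a^2=1,\qquad\frac12\sum_{a,b}w_{ab}(z_a-z_b)^2\le3\gamma_*.$$
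Cheeger's inequality provides a set of $k$ vertices, with $1\le k\le N/2$, whose cut has weight $O(k\sqrt{\gamma_*})$.

Let $P$ project onto the corresponding basis vectors, and set $x'=x-2Px$. Then
$$Q(x')_i-Q(x)_i=-4\langle Px,A_i(I-P)x\rangle,$$
so $\mathbb E\|Q(x')-Q(x)\|^2\lesssim k\sqrt{\gamma_*}$. On the other hand,
$$\operatorname{dist}^2(x',x)\ge\frac{\|x\|^4-|x^*x'|^2}{\|x\|^2}=\frac{4\|Px\|^2\|(I-P)x\|^2-4\langle\mathrm{i}x,Px\rangle^2}{\|x\|^2},$$
where the last term is absent in the real case. We have $\|Px\|^2\gtrsim k$, $\|(I-P)x\|^2\gtrsim N$, $\|x\|^2\lesssim N$ and $\mathbb E\langle\mathrm{i}x,Px\rangle^2\le2k$. Hence $\operatorname{dist}^2(x',x)\gtrsim k$, which gives $\kappa(X)\lesssim\gamma_*^{1/4}$. ∎

## 6 Verification of the examples and discussion

**Diffraction patterns.** The measurement vectors in (a) are $a_{s,k}(t)=n^{-1/2}e^{2\pi\mathrm{i}(st^2+kt)/n}$. They form $L$ orthonormal bases, so the frame is tight. For $s\ne s'$, the Gauss sum formula gives
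$$a_{s',k'}^*a_{s,k}=n^{-1/2}\zeta_{s-s'}\exp\!\Big(-\frac{2\pi\mathrm{i}}n\,(4(s-s'))^{-1}(k-k')^2\Big),\qquad|\zeta_{s-s'}|=1,$$
where the inverse is taken modulo $n$.

The matrix $(|G_{ij}|^2)$ therefore has second eigenvalue $1$. Each off-diagonal block of $(G_{ij}^2)$ is a circulant of norm $n^{-1/2}$, by a second Gauss sum. Both $\lambda$ and the middle quantity in (6) are thus at most $1/L+n^{-1/2}$. Theorem 2 applies with $\gamma=1/4$ and $L=C\log^{12}n$.

**General sampling distributions.** Let $a$ be a random unit vector with $n\mathbb Eaa^*=I$. Define $\lambda(a)$ as before, with expectations in place of averages. Suppose that
$$\lambda(a)\le1-3\gamma,\qquad n\sup_{\|b\|=1}\mathbb E|a^*b|^3\le\varepsilon^2/2,\qquad\varepsilon=c(\gamma/\ell)^6.$$
Then $m\ge Cn\ell/\varepsilon^2$ independent samples satisfy (6) with probability $1-Ce^{-\ell}$.

For the first and third conditions, apply the matrix Bernstein inequality [23] to $\frac nm\sum_iv_iv_i^*$, with $v_i$ equal to $a_i$, $a_i\otimes\bar a_i$ or $a_i\otimes a_i$. Each summand has norm $n/m$ and the mean has norm at most one, so the deviation is $O(\sqrt{n\ell/m})$. For the second condition, condition on $a_i$ and use the scalar Chernoff bound.

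A 2-design has $\lambda(a)\le2/n$. By the Cauchy–Schwarz inequality it also has $n\mathbb E|a^*b|^3\le\sqrt{3/n}$. This proves (b).

**Expanders.** For each edge $uv$ of a $\Delta$-regular graph, set $A_{uv}=(e_ue_v^\top+e_ve_u^\top)/\sqrt\Delta$. These matrices are orthogonal with equal norms and $S=I$, so $\varepsilon^2=2r/\Delta$. On diagonal matrices, $K$ acts as the normalized adjacency matrix. On off-diagonal matrices it has norm $1/\Delta$. Thus $\gamma_*$ is at least the smaller of $1-1/\Delta$ and the two-sided spectral gap of the graph. Theorem 1 gives (c).

**Limitations.** We have not optimized the logarithmic exponents, and for Gaussian designs the sample size in [1] is smaller than ours. Some growing redundancy is needed for good conditioning in this generality. On a bounded-degree expander with $r=1$, some vertex is likely to have only tiny neighboring values of $x$, so $\kappa(X)\to0$ in probability despite a constant gap.

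The proofs use both the balance condition and the Gaussian law of the signal. Whether Corollary 4 survives for unbalanced designs, or for signals with a general covariance, is left open.
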